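# Spectral Centerpoints: Optimal Safety for Byzantine Aggregation in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregate of client updates is *safe* if it lies in the convex hull of the good updates. With $f$ Byzantine clients among $n$, safety can be guaranteed in $\mathbb R^d$ only if $n>(d+1)f$. We determine, up to an absolute constant, how close to safety one can get whenever this condition fails.

Let $\beta=f/n$. If $f$ divides $n$, the optimal worst-case distance from the good hull is of order $\sqrt\beta$ times the *harmonic mean* of the $1/\beta-2$ largest principal standard deviations of the good updates. We prove a formula of this kind, with a matching lower bound, for all $n>2f$ and every spectrum. The main tool is a new approximate Carathéodory theorem.

We also give a deterministic polynomial-time rule, SafeVol, whose error against $f$ faults is within a constant of the optimum for $3f$ faults. Finally, we characterize, up to a factor of four in the fault counts, which spectral guarantees can hold together when the number of faults is unknown.

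## 1. Introduction

A federated system repeatedly combines vectors sent by its clients, some of whom may lie. When the good clients hold different data, their mean cannot be recovered accurately. A natural alternative is to output a convex combination of good updates. Such an aggregate satisfies every linear inequality on which the good clients agree. In particular, it never promotes an element that no good client selected.

Tran, Truong, and Le [1] call this property *safety* and show that it controls solution quality in federated submodular maximization (FSM). Rado's centerpoint theorem [2] supplies a safe point when $n>(d+1)f$, but $d$ is usually far larger than $n$. Their rule therefore finds a deep point in a random plane and lifts it to $\mathbb R^d$. After lifting, they can guarantee that the bad share is at most three times the bad fraction, a bound that plain averaging also meets.

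**Problem.** How much of the centerpoint guarantee survives in high dimension? We measure the distance from the aggregate to the good hull and seek the best bound in terms of the covariance spectrum of the good updates.

**Challenges.** Existing dimension-free bounds depend on the diameter of the good updates or on their largest variance. One direction of strong disagreement makes these bounds large, although such a direction alone is no obstacle to safety. Projecting it out is not straightforward either, since the bad updates influence which directions appear principal.

**Contributions.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the principal standard deviations of the good updates.

- <u>Optimal safety</u>: If $n=(k+2)f$ and $d>k\ge1$, the optimal error is
$$
\Theta\left(\sqrt\beta\cdot\frac{k}{1/\sigma_1+\dots+1/\sigma_k}\right).
$$
Theorems 1 and 2 give the formula for all $n>2f$. The error stays bounded even if the good clients disagree without limit in $k-1$ unknown directions.
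- <u>Efficient aggregation</u>: SafeVol solves one convex program and returns a weighted mean. For $\beta<1/8$, its error is at most $4\sqrt\beta\,\sigma_K$, up to any prescribed accuracy, where $K=\lceil 1/(4\beta)\rceil-2$. Bad updates receive a share of at most $2\beta$ (Theorem 3 and Corollary 1).
- <u>Unknown Byzantine rates</u>: Suppose one rule must have error $O(\sigma_k)$ against $b_k$ faults, for all $k$ at once. This is possible if $\sum_k b_k<n/4$ and impossible if $\sum_k b_k\ge n$ (Theorem 4).

Section 2 discusses earlier work and Section 3 collects standard tools. Section 4 defines the target and the efficient rule. Section 5 proves the theorems, Section 6 applies them, and Section 7 concludes.

## 2. Related Work

**Vector consensus.** Vaidya and Garg [3] and Mendes and Herlihy [4] found the dimension-dependent thresholds for agreement inside the good hull. The closest work to ours is that of Xiang and Vaidya [5]. They allow the output to lie at an input-dependent distance from the hull, and bound this distance by pairwise distances between good inputs. We use their min–max decision point, and our lower bounds use simplex inputs as theirs do. Recent work replaces the hull by an enclosing ball [6, 7].

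**Convexity without dimension.** Maurey's lemma [9] approximates a point in the convex hull of unit vectors by $m$ of them, with error $O(1/\sqrt m)$. Adiprasito, Bárány, Mustafa, and Terpai [8] develop a family of such theorems, including a centerpoint theorem with error $O(\sqrt\beta)$ for points in the unit ball. These bounds do not improve when the data are nearly low-dimensional. Our Lemma 3 interpolates between Maurey's rate and Carathéodory's exact theorem.

**Robust aggregation.** Minimum-diameter averaging comes within $O(\beta\cdot\mathrm{diam})$ of the good mean [10]. Spectral estimators come within $O(\sqrt\beta\,\sigma_1)$ for small $\beta$ [11, 12, 13]. Both are also bounds on the distance to the hull. When $f$ divides $n$, our formula implies both of these hull bounds, because the harmonic mean is at most $\min\{\sigma_1,\mathrm{diam}/\sqrt k\}$. We borrow from [10, 13] the device of first selecting a best subset of $n-f$ updates.

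**Algorithms.** Polynomial-time algorithms for approximate centerpoints [14, 15, 16] tolerate a bad fraction that vanishes as the ambient dimension grows. SafeVol builds on a lemma of Cohen et al. [17]: shrinking a few rows of a matrix makes all its leverage scores small. We extend this to leading singular subspaces, using a log-determinant program of the type that computes Forster transforms [18, 19]. The correction vector in Theorem 3 resembles the dual certificates of sparse recovery [20]. The elimination step in Lemma 3 is second-order pruning in the spirit of [21].

## 3. Preliminaries

### 3.1. The Spectrum of a Set of Updates

Let $x_1,\dots,x_n\in\mathbb R^d$. Unmarked norms are Euclidean or operator norms. For a nonempty $G\subseteq[n]$, let $\mu_G$ and $\operatorname{conv}(G)$ be the mean and convex hull of the updates indexed by $G$.

Let $s_1(G)\ge s_2(G)\ge\cdots$ be the singular values of the matrix with rows $x_i-\mu_G$, $i\in G$, followed by zeros. The principal standard deviations are $\sigma_j(G)=s_j(G)/\sqrt{|G|}$. By the Courant–Fischer theorem, for $j\le d$,
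$$
s_j(G)^2=\max_{\dim U=j}\ \min_{u\in U,\ \|u\|=1}\ \min_{c\in\mathbb R}\ \sum_{i\in G}\big(\langle u,x_i\rangle-c\big)^2. \tag{1}
$$
This has three consequences.

- **(S1)** $s_j(G)$ does not decrease when $G$ grows.
- **(S2)** $s_j(G)$ is at most the $j$th singular value of the uncentered matrix with rows $x_i$, $i\in G$. (Take $c=0$.)
- **(S3)** If an affine subspace $\mathcal A$ has dimension less than $j$, then $s_j(G)^2\le\sum_{i\in G}\operatorname{dist}(x_i,\mathcal A)^2$. (Take $u$ orthogonal to $\mathcal A$.)

### 3.2. Convex Optimization

We use Danskin's theorem [22]. Let $\phi(t,A)$ be convex and differentiable in $t$, with $\phi$ and $\nabla_t\phi$ jointly continuous and $A$ ranging over a compact set. Then the subdifferential of $\max_A\phi(t,A)$ is the convex hull of the gradients at the maximizing $A$.

We also use the ellipsoid method [23, Section 4.3]. A convex function on a box can be minimized to within $2^{-L}$ from approximate function values. The time is polynomial in the dimension, in $L$, and in the bit lengths of the box and of a bound on the function.

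## 4. Spectral Safety with SafeVol

### 4.1. Threat Model

A rule receives $x_1,\dots,x_n$. An unknown set $G$ of at least $n-f$ indices is good, where $f\ge1$. The updates in $B=[n]\setminus G$ are arbitrary and may depend on the good ones. We make no assumption on the distribution, size, or sign of any update. Our upper bounds hold for all candidate sets $G$ simultaneously.

### 4.2. Safety Error as the Aggregation Target

**Definition 1 (Safety error, harmonic radius).** The *safety error* of a vector $w$ is
$$\operatorname{err}(w,G)=\operatorname{dist}(w,\operatorname{conv}(G)).$$
For $n>2f$, write $n=(k+1)f+g$ with integers $k\ge1$ and $1\le g\le f$. The *harmonic radius* of a nonincreasing sequence $s$ is
$$
R_f(s)=\left(\sqrt f\,\sum_{j<k}\frac1{s_j}+\frac{\sqrt g}{s_k}\right)^{-1},
$$
with $R_f(s)=0$ if $s_k=0$.

When $g=f$ and $|G|=n-f$, we have $R_f(s(G))=\sqrt{k+1}\big/\sum_{j\le k}\sigma_j(G)^{-1}$. Since $\beta=1/(k+2)$, this has the order stated in the introduction.

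### 4.3. The SafeVol Aggregation Rule

**Notation.** A *profile* is a sequence of integers $n>b_1\ge\dots\ge b_K\ge1$. It requests an error controlled by $s_k(G)$ whenever at most $b_k$ updates are bad. Put $b_{K+1}=0$ and
$$
a_k=2(b_k-b_{k+1}),\qquad \Omega=\sum_{k=1}^K(k+1)a_k=2\Big(b_1+\sum_{k=1}^Kb_k\Big).
$$

Given a profile with $\Omega<n$ and an accuracy $\varepsilon\in(0,1]$, SafeVol has three steps.

1. *Pad:* set $\delta=\varepsilon/(4n)$, and let $\tilde X$ have rows $(x_i,\delta e_i)\in\mathbb R^{d+n}$.
2. *Reweight:* for $t\in\mathbb R^n$, put $\lambda_i=\mathrm e^{-t_i}$ and $\Lambda=\operatorname{diag}(\lambda)$. For a matrix $A$ with $k$ orthonormal columns, put $M_A=[\mathbf 1,\tilde XA]$. Define
$$
V_k(t)=\max_A\tfrac12\log\det\big(M_A^\top\Lambda^2M_A\big),
$$
and minimize over $t\ge0$ the function
$$
\Phi(t)=\sum_{k=1}^Ka_kV_k(t)+\sum_{i=1}^n\Big(t_i+\frac{\mathrm e^{-t_i}}n\Big).
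$$
3. *Average:* output $w=\sum_i\lambda_ix_i/\|\lambda\|_1$.

The rule pays for shrinking an update and is rewarded for reducing the volume of the largest $k$-dimensional projections.

To make $V_k$ explicit, let
$$Z=\big(I-\lambda\lambda^\top/\|\lambda\|^2\big)\Lambda\tilde X$$
have singular values $z_1\ge z_2\ge\cdots$. Padding ensures $z_j\ge\delta\min_i\lambda_i$ for $j<n$, and $\Omega<n$ ensures $K<n$. By the Schur complement formula,
$$\det(M_A^\top\Lambda^2M_A)=\|\lambda\|^2\det(A^\top Z^\top ZA).$$
The maximizing $A$ are exactly those whose range is spanned by orthonormal right singular vectors $u_1,\dots,u_k$ for $z_1,\dots,z_k$. Hence
$$
V_k(t)=\log\|\lambda\|+\sum_{j\le k}\log z_j. \tag{2}
$$

For a maximizing $A$, call the orthogonal projector $P$ onto the range of $\Lambda M_A$ a *leading $k$-projector*. Its range is spanned by $\lambda,Zu_1,\dots,Zu_k$, so
$$
\operatorname{tr}P=k+1,\qquad P\lambda=\lambda,\qquad \|(I-P)\Lambda\tilde X\|=z_{k+1}. \tag{3}
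$$

**Lemma 1 (Reweighting).** *The function $\Phi$ has a unique minimizer over $t\ge0$. At this minimizer:*

*(i) there are matrices $W_k$, each a convex combination of leading $k$-projectors, with $\sum_ka_k(W_k)_{ii}\le1$ for every $i$;*

*(ii) at most $\Omega$ of the weights $\lambda_i$ differ from $1$;*

*(iii) for rational inputs, $\lambda$ can be computed to within $2^{-L}$ in deterministic time polynomial in $L$, $\log(1/\varepsilon)$, and the input length.*

*Proof.* By the Cauchy–Binet formula,
$$
\det(M_A^\top\Lambda^2M_A)=\sum_{|S|=k+1}\det(M_{A,S})^2\,\mathrm e^{-2\sum_{i\in S}t_i}, \tag{4}
$$
where $M_{A,S}$ consists of the rows in $S$. Unless it vanishes identically, this function is log-convex. Thus $V_k$ is convex and $\Phi$ is strictly convex.

Let $S$ index the $k+1$ smallest $t_i$, and let $A$ select the padding coordinates of $k$ members of $S$. Then $|\det M_{A,S}|=\delta^k$, so
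$$V_k(t)\ge k\log\delta-\frac{k+1}{n}\|t\|_1 .$$
With $H=\max\{\sqrt n,\|\tilde X\|\}$, we obtain
$$
\Phi(t)\ge\Omega\log\delta+\|t\|_1/n,\qquad \Phi(0)\le\Omega\log H+1.
$$
A unique minimizer $t^*$ therefore exists, and $\|t^*\|_1\le n+n^2\log(H/\delta)$.

(i) The derivative of $\frac12\log\det(M_A^\top\Lambda^2M_A)$ in $t_i$ is $-P_{ii}$, where $P$ projects onto the range of $\Lambda M_A$. Apply Danskin's theorem to (4) and then take logarithms. The subgradients of $V_k$ are the vectors $-\operatorname{diag}(W_k)$, with $W_k$ as in the statement. Optimality over $t\ge0$ gives a choice of these matrices with
$$
\sum_ka_k(W_k)_{ii}\le1-\lambda_i/n,\quad\text{with equality if }\lambda_i<1.
$$

(ii) The left sides are nonnegative and sum to $\Omega$. Each index with $\lambda_i<1$ contributes more than $1-1/n$. The number of such indices is thus less than $\Omega n/(n-1)\le\Omega+1$.

(iii) The minimizer lies in a box of polynomial side length. On this box $\Phi$ is polynomially bounded, and (2) evaluates it in polynomial time because $\log(1/z_j)$ is polynomially bounded. The ellipsoid method finds a point $t$ of nearly optimal value. By optimality of $t^*$ and convexity of the $V_k$,
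$$
\Phi(t)-\Phi(t^*)\ \ge\ \Phi(t)+\Phi(t^*)-2\Phi\big(\tfrac{t+t^*}2\big)\ \ge\ \frac1n\sum_i\big(\mathrm e^{-t_i/2}-\mathrm e^{-t_i^*/2}\big)^2 .
$$
A nearly optimal value therefore gives nearly optimal weights. ∎

## 5. Analysis

We first show that the harmonic radius is the optimal safety error (Sections 5.1 and 5.2). We then analyze SafeVol (Section 5.3) and the cost of not knowing $f$ (Section 5.4).

### 5.1. The Spectral Centerpoint Theorem

If no point is close to all candidate hulls, then a convex combination of separating functionals equals a positive constant. Each functional is positive on at most $f$ updates, so a nonnegative combination of only a few cannot approximate that constant well. We prove that the spectrum always provides a good approximation by a few of them. Comparing the two facts bounds the constant.

For a matrix $X$ with singular values $s_1\ge s_2\ge\cdots$, followed by zeros, define
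$$
h(m)=\sum_{l\le m}\frac1{s_l}\in(0,\infty],\qquad T_m=\sum_{\ell\ge m}\frac1{h(\ell)^2}\qquad(m\ge1).
$$
We use $1/0=\infty$ and $1/\infty=0$, so $T_m$ is a finite sum.

**Lemma 2 (A short combination).** *Let $A$ have columns $A_1,\dots,A_J\in\mathbb R^d$, and let $U\subseteq\mathbb R^J$ be a subspace of dimension $m\ge1$. Some $\xi\in U$ with $\|\xi\|_\infty=1$ satisfies*
$$\|XA\xi\|\le\frac{\sum_j\|A_j\|}{h(m)}.$$

*Proof.* Let $\theta$ be the minimum of $\|XA\xi\|$ over $\xi\in U$ with $\|\xi\|_\infty=1$. We may assume $\theta>0$, so that $XA$ is injective on $U$.

The singular value decomposition of $X$ restricted to $AU$ gives an orthonormal basis $v_1,\dots,v_m$ of $AU$ whose images $Xv_l$ are orthogonal, with lengths $0<\tau_l\le s_l$. Choose $\xi^l\in U$ with $A\xi^l=v_l/\tau_l$. The vectors $XA\xi^l$ are then orthonormal.

For every unit vector $\alpha\in\mathbb R^m$, the definition of $\theta$ gives $\|\sum_l\alpha_l\xi^l\|_\infty\le1/\theta$. Hence $\sum_l(\xi_j^l)^2\le\theta^{-2}$ for each coordinate $j$. It follows that
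$$
h(m)\le\sum_l\frac1{\tau_l}=\sum_l\langle v_l,A\xi^l\rangle=\sum_j\Big\langle\sum_l\xi^l_jv_l,\ A_j\Big\rangle\le\frac1\theta\sum_j\|A_j\|.\qquad∎
$$

**Lemma 3 (Harmonic Carathéodory theorem).** *Let $y_j=Xu_j+c_j\mathbf 1$ for $j\in[J]$, where $\|u_j\|\le1$ and $c_j\in\mathbb R$. Let $y\in\operatorname{conv}\{y_1,\dots,y_J\}$. For every $m\ge1$, there is a vector $p\ge0$ with at most $m$ nonzero entries such that*
$$\Big\|y-\sum_jp_jy_j\Big\|^2\le4T_m.$$

*Proof.* Assume $m<J$, as otherwise the error can be zero. Fix $\gamma>0$. Let $E_\ell$ be the minimum of
$$
\Psi(p)=\Big\|y-\sum_jp_jy_j\Big\|^2+\gamma\sum_jp_j
$$
over $p\ge0$ with at most $\ell$ nonzero entries. The minimum is attained, and $E_J\le\gamma$.

*Removing one vector.* We claim that, for $\ell\ge1$,
$$
E_\ell\le E_{\ell+1}+\frac{E_{\ell+1}^2}{\gamma^2h(\ell)^2}. \tag{5}
$$
Let $p$ attain $E_{\ell+1}$. We may assume that its support $I$ has size $\ell+1$. Then the partial derivatives of the quadratic $\Psi$ in the coordinates of $I$ vanish at $p$.

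Apply Lemma 2 to the columns $p_ju_j$, $j\in I$, and to an $\ell$-dimensional subspace of $\{\xi\in\mathbb R^I:\sum_jp_jc_j\xi_j=0\}$. After a change of sign, the resulting $\xi$ has an entry equal to $-1$. Set $p'_j=p_j(1+\xi_j)$ on $I$ and $p'_j=0$ elsewhere. Then $p'\ge0$ has at most $\ell$ nonzero entries, and
$$
\Psi(p')-\Psi(p)=\Big\|\sum_jp_j\xi_jy_j\Big\|^2=\Big\|X\sum_jp_j\xi_ju_j\Big\|^2\le\frac{\|p\|_1^2}{h(\ell)^2}.
$$
Since $\|p\|_1\le E_{\ell+1}/\gamma$, this proves (5).

*Recursion.* Suppose $E_m>0$. By (5), $E_\ell>0$ for all $\ell\ge m$. The inequality $1/(E+cE^2)\ge1/E-c$, valid for $E>0$ and $c\ge0$, turns (5) into
$$\frac1{E_\ell}\ge\frac1{E_{\ell+1}}-\frac1{\gamma^2h(\ell)^2}.$$
Summing over $m\le\ell<J$ gives $1/E_m\ge1/\gamma-T_m/\gamma^2$.

Thus $E_m\le2\gamma$ for every $\gamma>2T_m$, and this also holds if $E_m=0$. The nonnegative combinations of at most $m$ of the $y_j$ form a finite union of closed cones. Letting $\gamma\downarrow2T_m$ completes the proof. ∎

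If $\operatorname{rank}X<m$, then $T_m=0$ and the representation is exact. If $\|X\|\le1$, then $T_m\le2/m$, which is Maurey's rate.

**Lemma 4 (Spectral centerpoint).** *Let $S\subseteq[n]$ have $N>f$ elements, and define $T_m$ from $s(S)$. Put*
$$
\rho=\min_w\ \max_{Q\subseteq S,\ |Q|\ge N-f}\operatorname{dist}(w,\operatorname{conv}(Q)).
$$
*The minimum is attained in $\operatorname{conv}(S)$, and for every $m\ge1$,*
$$
\rho^2\,(N-mf)\le4T_m. \tag{6}
$$

*Proof.* Projection onto $\operatorname{conv}(S)$ increases none of the distances, so a minimizer $w$ exists there. Assume $\rho>0$.

Let $Q_1,\dots,Q_J$ be the sets whose hulls are at distance exactly $\rho$ from $w$. Let $v_j$ be the point of $\operatorname{conv}(Q_j)$ nearest to $w$. The unit vector $u_j=(w-v_j)/\rho$ is the gradient of that distance at $w$. There is a probability vector $\pi$ with $\sum_j\pi_ju_j=0$, since otherwise some direction would decrease all these distances.

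Define $y_j\in\mathbb R^S$ by
$$
y_j[i]=\langle u_j,x_i-v_j\rangle=\langle u_j,x_i-w\rangle+\rho .
$$
These vectors have the form required by Lemma 3, with $X$ the centered matrix of $S$. They satisfy $\sum_j\pi_jy_j=\rho\mathbf 1$. Because $v_j$ is a nearest point, $y_j[i]\le0$ for $i\in Q_j$.

A nonnegative combination of at most $m$ of the $y_j$ is therefore nonpositive in at least $N-mf$ coordinates. Its squared distance from $\rho\mathbf 1$ is at least $\rho^2(N-mf)$. Lemma 3 now gives (6). ∎

Taking $m=d+1$ gives $\rho=0$ whenever $N>(d+1)f$. Lemma 4 thus contains Rado's theorem with its exact threshold. The next theorem chooses $m$ and removes the dependence on the bad updates.

**Theorem 1 (Optimal safety, upper bound).** *Let $n>2f$. For all $x_1,\dots,x_n\in\mathbb R^d$, there is a point $w$ in their convex hull such that every $G$ with $|G|\ge n-f$ satisfies*
$$\operatorname{err}(w,G)\le7R_f(s(G)).$$

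*Proof.* Choose $S$ of size $N=n-f=kf+g$ minimizing $R_f(s(S))$. Take $w$ and $\rho$ from Lemma 4. Since $|G\cap S|\ge N-f$, we have $\operatorname{err}(w,G)\le\rho$. By (S1) and the choice of $S$, we have $R_f(s(S))\le R_f(s(G))$.

Write $s_l=s_l(S)$. It remains to prove $\rho\le7R_f(s)$. If $s_k=0$, then $T_k=0$, and (6) gives $\rho=0$. Assume $s_k>0$.

*The last singular value.* For $\ell\ge k$, we have $h(\ell)\ge(\ell-k+1)/s_k$. Hence $T_k\le2s_k^2$, and (6) with $m=k$ gives
$$
\rho\sqrt g/s_k\le3. \tag{7}
$$
This finishes the proof if $k=1$.

*The other singular values.* Let $k\ge2$, and set
$$a=s_{k-1}h(k-1)\in[1,k-1],\qquad q=\lceil a/2\rceil,\qquad m=k-q.$$
Then $1\le q\le a$, so $m\ge1$. Also $N-mf\ge qf$.

The increments of $h$ are nondecreasing, so $s_{k-1}h(\ell)\ge a+\ell-(k-1)$ for all $\ell$. Using $x^{-2}\le(x-\frac12)^{-1}-(x+\frac12)^{-1}$ for $x\ge1$, we get
$$
T_m\le s_{k-1}^2\sum_{i\ge0}\frac1{(a+1-q+i)^2}\le\frac{s_{k-1}^2}{a+\frac12-q}.
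$$

Next, $q(a+\frac12-q)\ge a^2/4$. For $a\le2$, the left side is $a-\frac12\ge a/2\ge a^2/4$. For $a>2$, it equals $a^2/4-(q-a/2)^2+q/2$, where $(q-a/2)^2\le1\le q/2$.

Substituting into (6) gives $\rho^2fa^2\le16s_{k-1}^2$, that is,
$$
\rho\sqrt f\,h(k-1)\le4. \tag{8}
$$
Adding (7) and (8) proves the theorem. ∎

**Remark (decaying spectra).** Let $f$ divide $n$. If $\sigma_j=j^{-\alpha}$ for a fixed $\alpha>0$, the bound has order $\beta^{\alpha+1/2}$. If $\sigma_j=2^{-j}$, it has order $\beta^{-1/2}2^{-1/\beta}$. On the same data, the largest-variance bound has order $\sqrt\beta$ and the diameter bound has order at least $\beta$.

### 5.2. No Rule Does Better

Both of our lower bounds use the following observation.

**Lemma 5 (Simplex inputs).** *Let $L_1,\dots,L_J>0$, and suppose every update is one of the points $L_je_j\in\mathbb R^J$. Let $G_j$ be a nonempty set of updates that contains no copy of $L_je_j$. Then every $w$ satisfies*
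$$\sum_j\frac{\operatorname{err}(w,G_j)}{L_j}\ge1.$$
*The same holds after an isometric embedding of the hyperplane $\{v:\sum_jv_j/L_j=1\}$ in any Euclidean space.*

*Proof.* The hyperplane contains all updates. Let $v$ be the orthogonal projection of $w$ onto it. Every point of $\operatorname{conv}(G_j)$ has $j$th coordinate zero, so $\operatorname{err}(w,G_j)\ge\operatorname{err}(v,G_j)\ge v_j$. Divide by $L_j$ and sum. ∎

The next theorem covers exactly the dimensions in which Rado's theorem does not apply.

**Theorem 2 (Optimal safety, lower bound).** *Let $2f<n\le(d+1)f$, and let $s_1\ge\dots\ge s_k>0$, with $k$ as in Definition 1. There is an input in $\mathbb R^d$ on which every rule, even a randomized one, has*
$$\mathbb E\,\operatorname{err}(w,G)\ge R_f(s)/5$$
*for some $G$ of size $n-f$ with $s_j(G)\le s_j$ for $j\le k$ and $s_{k+1}(G)=0$.*

*Proof.* Set $s_0=\infty$ and
$$
L_j=\frac{s_j}{\sqrt f}\quad(j<k),\qquad L_k=L_{k+1}=L_{k+2}=L=\min\Big\{\frac{s_{k-1}}{\sqrt f},\frac{s_k}{\sqrt{2g}}\Big\}.
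$$
Place $f$ updates at $L_je_j$ for each $j\le k+1$, and $g$ updates at $L_{k+2}e_{k+2}$. Their hyperplane has dimension $k+1\le d$, so it embeds in $\mathbb R^d$.

For $j\le k+1$, let $G_j$ omit cluster $j$. Let $G_{k+2}$ omit cluster $k+2$ and $f-g$ members of cluster $k+1$. Each $G_j$ consists of $k$ clusters of size $f$ and one further cluster of size $g$. We check its spectrum.

- The singular values of its uncentered matrix are some of $s_1,\dots,s_{k-1}$, together with numbers at most $\sqrt fL\le s_{k-1}$. By (S2), $s_l(G_j)\le s_l$ for $l<k$.
- The $k$ clusters of size $f$ span an affine subspace of dimension $k-1$. The further cluster is at distance $\sqrt2L$ from one of them. By (S3), $s_k(G_j)^2\le2gL^2\le s_k^2$.
- There are only $k+1$ distinct points, so $s_{k+1}(G_j)=0$.

By Lemma 5, some $G_j$ has expected error at least $(\sum_j1/L_j)^{-1}$. Finally,
$$
\sum_j\frac1{L_j}\le4\sqrt f\sum_{j<k}\frac1{s_j}+\frac{3\sqrt{2g}}{s_k}\le\frac5{R_f(s)}.\qquad∎
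$$

### 5.3. Guarantee of the Efficient Rule

The rule in Theorem 1 examines $n^{O(f)}$ subsets. SafeVol avoids this enumeration, and it also bounds the weight of every client.

**Theorem 3 (Safety of SafeVol).** *Let the profile satisfy $\Omega<n$. On rational inputs, SafeVol can be implemented deterministically in time polynomial in the input length and $\log(1/\varepsilon)$. Its output $w$ is a convex combination of the updates with coefficients at most $1/(n-\Omega)$.*

*For every $k\le K$, every $f\le b_k$, and every $G$ with $|G|\ge n-f$, there is a convex combination $v$ of the good updates, with coefficients at most $2/(n-\Omega)$, such that*
$$
\operatorname{err}(w,G)\le\|w-v\|\le\frac{2\sqrt f}{n-\Omega}\,s_k(G)+\varepsilon .
$$
*Moreover, $\|w-\mu_G\|\le3\sqrt\Omega\,s_1(G)/(n-\Omega)+\varepsilon$.*

*Proof.* We first use the exact minimizer and obtain the bounds with $\varepsilon/2$. By Lemma 1(ii), $\|\lambda\|_1\ge n-\Omega$, which bounds the coefficients of $w$.

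Since $\sum_{l\ge k}a_l=2b_k$, the matrix
$$W=\frac1{2b_k}\sum_{l\ge k}a_lW_l$$
is a convex combination of leading $l$-projectors with $l\ge k$. Its diagonal entries are at most $1/(2f)$ by Lemma 1(i). Positive semidefiniteness and (3) give
$$
0\preceq W\preceq I,\qquad |W_{ij}|\le\frac1{2f},\qquad W\lambda=\lambda,\qquad \tilde X^\top\Lambda(I-W)\Lambda\tilde X\preceq z_k^2I. \tag{9}
$$

*The bad updates cannot inflate $z_k$.* We have $\sum_{i\in B}W_{ii}\le\frac12$, so some projector $P$ in the combination has $\sum_{i\in B}P_{ii}\le\frac12$. Every $y$ in its range satisfies $y_i^2\le P_{ii}\|y\|^2$, and hence $\sum_{i\in G}y_i^2\ge\frac12\|y\|^2$.

Let $U$ be spanned by the first $k$ right singular vectors that define $P$. For a unit vector $u\in U$ and $c\in\mathbb R$, the vector $y=\Lambda(\tilde Xu-c\mathbf 1)$ lies in the range of $P$. Its norm is at least $\|Zu\|\ge z_k$. Since $\lambda_i\le1$,
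$$\sum_{i\in G}\big((\tilde Xu)_i-c\big)^2\ge z_k^2/2 .$$
By (1), the padded good updates have $k$th singular value at least $z_k/\sqrt2$. Padding changes singular values by at most $\delta$, so
$$
z_k\le\sqrt2\,\big(s_k(G)+\delta\big). \tag{10}
$$

*The bad weight can be moved to good updates.* The submatrix $W_{BB}$ has absolute row sums at most $\frac12$. Define $q\in\mathbb R^n$ by $q_B=(I-W_{BB})^{-1}\mathbf 1$ and $q_G=0$. The Neumann series gives $\|q\|_\infty\le2$.

Put $\kappa=(I-W)q$. By (9),
$$
\kappa_i=1\ \ (i\in B),\qquad|\kappa_i|\le1\ \ (i\in G),\qquad\langle\kappa,\lambda\rangle=0,
$$
and
$$\|\kappa\|^2\le q^\top(I-W)q=\sum_{i\in B}q_i\le2|B|.$$
Therefore
$$v=\frac1{\|\lambda\|_1}\sum_{i\in G}\lambda_i(1-\kappa_i)x_i$$
is a convex combination with coefficients at most $2/(n-\Omega)$.

Apply the Cauchy–Schwarz inequality to the form $I-W$. For every unit vector $u$, (9) gives
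$$\langle\kappa,\Lambda\tilde Xu\rangle=q^\top(I-W)\Lambda\tilde Xu\le\sqrt{2f}\,z_k.$$
Together with (10), this yields
$$
\|w-v\|\le\frac{\|\tilde X^\top\Lambda\kappa\|}{\|\lambda\|_1}\le\frac{2\sqrt f\,(s_k(G)+\delta)}{n-\Omega}.
$$
The term involving $\delta$ is at most $\varepsilon/2$.

*Distance to the mean.* We can write
$$v-\mu_G=\frac1{\|\lambda\|_1}\sum_{i\in G}\big(\lambda_i-1-\lambda_i\kappa_i\big)(x_i-\mu_G).$$
Here $\|\lambda-\mathbf 1\|\le\sqrt\Omega$ and $\|\kappa_G\|^2=\|\kappa\|^2-|B|\le f$. Thus
$$\|v-\mu_G\|\le\frac{(\sqrt\Omega+\sqrt f)\,s_1(G)}{n-\Omega}.$$
Add the bound on $\|w-v\|$ and use $f\le\Omega/4$.

*Finite precision.* By Lemma 1(iii), we can compute rational weights in $[\lambda_i,1]$ so close to $\lambda_i$ that the output moves by at most $\varepsilon/2$. Rounding upward preserves the bound on the coefficients. ∎

**Corollary 1 (Choice of profile).** *Let $|G|\ge n-f$ and $\beta=f/n$.*

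*(a) Let $f'$ be an integer with $2f<f'<n/2$. Take $K=\lceil n/f'\rceil-2$ and $b_1=\dots=b_K=f$. Then*
$$\operatorname{err}(w,G)\le\frac{2\sqrt{ff'}}{f'-2f}\,R_{f'}(s(G))+\varepsilon .$$
*For $f'=4f$, we also have $\Omega<n/2$ and $\operatorname{err}(w,G)\le4\sqrt\beta\,\sigma_K(G)+\varepsilon$.*

*(b) Let $n\ge12$, and take the positive terms of $b_k=\lfloor n/(12k\log_2^2(2k))\rfloor$. This profile does not depend on $f$. It has $\Omega<n/2$, and*
$$\operatorname{err}(w,G)\le4\sqrt\beta\,\sigma_k(G)+\varepsilon\qquad\text{whenever }\ k\log_2^2(2k)\le\frac1{12\beta}.$$

*Proof.* For (a), we have $\Omega=2(K+1)f<2fn/f'$ and
$$R_{f'}(s)\ge\frac{s_K}{K\sqrt{f'}}\ge\frac{\sqrt{f'}\,s_K}{n}.$$
For (b), an integral comparison gives $\sum_k1/(k\log_2^2(2k))\le1+\ln2$, so $\Omega\le(2+\ln2)n/6<n/2$. In both cases, apply Theorem 3 and $s_k(G)\le\sqrt n\,\sigma_k(G)$. ∎

### 5.4. The Cost of an Unknown Byzantine Rate

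Corollary 1(b) controls logarithmically fewer directions than Corollary 1(a). Some such loss is unavoidable.

Call a profile *attainable* if there is a finite $C$, which may depend on $n$ and the profile, with the following property. Every input, in every dimension, admits a point $w$ with
$$\operatorname{err}(w,G)\le C\,s_k(G)\qquad\text{for all }k\le K\text{ and }|G|\ge n-b_k.$$

**Theorem 4 (Attainable profiles).** *A profile is attainable if $\sum_kb_k<n/4$. It is not attainable if $\sum_kb_k\ge n$.*

*Proof.* In the first case, $\Omega\le4\sum_kb_k<n$. Apply Theorem 3 with $\varepsilon\to0$. The outputs lie in the compact hull of the updates, and any limit point has the required property.

In the second case, split $[n]$ into sets $B_1,\dots,B_K$, possibly empty, with $|B_k|\le b_k$. For $\theta\in(0,1)$, place the updates of $B_k$ at $\theta^ke_k\in\mathbb R^K$. Let $G_k=[n]\setminus B_k$.

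Every update in $G_k$ is within $\theta^{k+1}$ of $\operatorname{span}(e_1,\dots,e_{k-1})$. By (S3), $s_k(G_k)\le\sqrt n\,\theta^{k+1}$. If the profile were attainable, Lemma 5 would give
$$1\le\sum_k\frac{C\,s_k(G_k)}{\theta^k}\le KC\sqrt n\,\theta,$$
which is false for small $\theta$. ∎

**Remark.** Fix $c\in(0,1/2)$ and let $b_k=\lfloor cn/k\rfloor$. By Theorem 1, each requirement of this profile can be met on its own. For large $n$, they cannot all be met together, because the harmonic series diverges. Even $b_k=\lfloor cn/(k\log_2(2k))\rfloor$ is unattainable for large $n$. Independence from the Byzantine rate, a design goal of [1], is therefore incompatible with optimal safety.

## 6. Applications

**Vector consensus.** Theorems 1 and 2 determine the best spectral relaxation for the consensus problem of Xiang and Vaidya [5].

**Corollary 2.** *In a synchronous complete network with $n>3f$, the good processes can agree on a vector within $7R_f(s(G))$ of the convex hull of their inputs. If $n\le(d+1)f$, no protocol achieves this with a constant below $1/5$ in place of $7$.*

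*Proof.* Byzantine broadcast [24] gives all good processes the same list of inputs, with the good entries intact. They apply the rule of Theorem 1 with fixed tie-breaking.

For the lower bound, let the faulty processes follow the protocol on the inputs of Theorem 2. The output distribution is then the same for every candidate good set. Theorem 2 and the monotonicity of $R_f$ give the claim. ∎

Using SafeVol instead gives the bounds of Corollary 1 with a polynomial-time decision step.

**Federated submodular maximization.** Consider federated continuous greedy [25] in the setting of [1, Theorem 1]. Let $F$ be the multilinear extension of the good clients' average monotone submodular objective, and let $\mathrm{OPT}$ be its optimum over a matroid of rank $r$. Good gradients differ from $\nabla F$ by at most $\zeta$ in each coordinate, and singleton values are at most $m_0$. All submitted updates lie in the matroid polytope. The algorithm runs $1/\eta$ rounds with step size $\eta$.

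**Corollary 3.** *Aggregate with SafeVol, using a profile with $\Omega\le n/2$ and $f\le b_1$. Let $\bar\rho$ be the average over rounds of the safety bound in Theorem 3. The final fractional solution $\theta$ satisfies*
$$
F(\theta)\ge\Big(1-\frac1{\mathrm e}\Big)\mathrm{OPT}-\min\big\{2\beta\,\mathrm{OPT},\ \|\nabla F(0)\|\,\bar\rho\big\}-2r\zeta-\frac{\eta m_0r^2}2 .
$$

*Proof.* The bad share is at most $2\beta$ in every round. Under this condition, [1, Theorem 1] gives
$$F(\theta)\ge\big(1-\mathrm e^{-(1-2\beta)}\big)\mathrm{OPT}-2r\zeta-\eta m_0r^2/2.$$
This implies the bound with the first term of the minimum.

The proof of that theorem also shows that, at the current iterate, every $v$ in the good hull has $\langle v,\nabla F\rangle\ge\mathrm{OPT}-F-2r\zeta$. It further shows that each step loses at most $\eta^2m_0r^2/2$ against its linear approximation.

Since $0\le\nabla F\le\nabla F(0)$ coordinatewise, a safety error $\rho_t$ costs at most $\|\nabla F(0)\|\rho_t$ in the inner product. The gap $\Delta_t=\mathrm{OPT}-F$ after round $t$ therefore obeys
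$$
\Delta_t\le(1-\eta)\Delta_{t-1}+\eta\big(2r\zeta+\|\nabla F(0)\|\rho_t\big)+\eta^2m_0r^2/2 .
$$
Unrolling gives the bound with the second term. ∎

For example, suppose $f\le b_k$ and the good updates of each round span an affine subspace of dimension less than $k$. Then $\bar\rho\le\varepsilon$, and the Byzantine term can be made arbitrarily small, whatever the size of the ground set.

## 7. Conclusions

The optimal distance from safety is the harmonic radius of the good updates, up to an absolute constant. It depends on about $n/f$ singular values and on no ambient dimension. A single convex program attains this order after a constant-factor increase in the fault budget. Its output is a bounded reweighting of the good updates plus a perturbation controlled by their spectral tail. This holds for arbitrary real vectors, so it also covers the gradients of federated learning.

Two questions remain open. The first is whether the bound of Theorem 1 can be attained in polynomial time without enlarging $f$. The second concerns communication: our rules read the full updates, and we do not know how much information a lightweight contract such as that of [1] needs in order to match them.

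## References

[1] D. A. Tran, D. Truong, D. Le, DeFSM: Robust and efficient decentralization of federated submodular maximization, arXiv:2611.11866 (2026).

[2] R. Rado, A theorem on general measure, J. London Math. Soc. 21 (1946) 291–300.

[3] N. H. Vaidya, V. K. Garg, Byzantine vector consensus in complete graphs, PODC, 2013.

[4] H. Mendes, M. Herlihy, Multidimensional approximate agreement in Byzantine asynchronous systems, STOC, 2013.

[5] Z. Xiang, N. H. Vaidya, Relaxed Byzantine vector consensus, arXiv:1601.08067 (2016).

[6] M. Cambus, D. Melnyk, T. Milentijević, S. Schmid, Practical validity conditions for Byzantine-tolerant federated learning, arXiv:2605.15887 (2026).

[7] T. Milentijević, S. Schmid, Fast multidimensional approximate agreement with optimal resilience using ball validity, arXiv:2609.07599 (2026).

[8] K. Adiprasito, I. Bárány, N. H. Mustafa, T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension, Discrete Comput. Geom. 64 (2020) 233–258.

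[9] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle, 1980–1981.

[10] S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan, Byzantine machine learning made easy by resilient averaging of momentums, ICML, 2022.

[11] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, A. Stewart, Being robust (in high dimensions) can be practical, ICML, 2017.

[12] J. Steinhardt, M. Charikar, G. Valiant, Resilience: A criterion for learning in the presence of arbitrary outliers, ITCS, 2018.

[13] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan, On the privacy-robustness-utility trilemma in distributed learning, ICML, 2023.

[14] K. L. Clarkson, D. Eppstein, G. L. Miller, C. Sturtivant, S.-H. Teng, Approximating center points with iterative Radon points, Int. J. Comput. Geom. Appl. 6 (1996) 357–377.

[15] Y. Cherapanamjeri, Computing approximate centerpoints in polynomial time, FOCS, 2024.

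[16] K. Dutta, K. Pisula, Near-optimal centerpoints in polynomial time in the ambient dimension, arXiv:2611.24780 (2026).

[17] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, ITCS, 2015.

[18] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. Syst. Sci. 65 (2002) 612–625.

[19] M. Hardt, A. Moitra, Algorithms and hardness for robust subspace recovery, COLT, 2013.

[20] J.-J. Fuchs, On sparse representations in arbitrary redundant bases, IEEE Trans. Inf. Theory 50 (2004) 1341–1344.

[21] B. Hassibi, D. G. Stork, Second order derivatives for network pruning: Optimal Brain Surgeon, NIPS, 1992.

[22] J. M. Danskin, The Theory of Max-Min, Springer, 1967.

[23] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[24] L. Lamport, R. Shostak, M. Pease, The Byzantine generals problem, ACM Trans. Program. Lang. Syst. 4 (1982) 382–401.

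[25] A. Rafiey, Decomposable submodular maximization in federated setting, ICML, 2024.
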